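# Towards Koopman Operator Learning Without Bounded Weights: Sharp Convergence Rates and the Tail of the Activation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Ding, Chen and Yeung proved that alternating optimization for Koopman operator learning converges at rate $O(1/T)$ with a constant learning rate and $O(1/\log T)$ with a diminishing one, assuming that the dictionary weights and the operator stay bounded. We remove the bound on the weights and show that the tail of the activation determines the rate of the same algorithm. The rates are $O(1/T^2)$ and $O(1/\log^2T)$ for the logistic function and $\tanh$, and the exponent is $4/3$ for $\arctan$. For any smooth activation with tail order $a$, the exponent is $2(a+1)/(a+2)$ up to an arbitrarily small loss. These exponents are sharp, and they persist in distributed learning with bounded delays. The remaining bound on the operator is automatic under a ridge penalty. For the unregularized problem and the three named activations, a damped Gauss–Newton variant attains $O(1/T)$ with no boundedness assumption at all.

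## I. Introduction

The Koopman operator [2], [3] describes a nonlinear dynamical system through the linear evolution of its observables. Extended dynamic mode decomposition [4] approximates it on a fixed dictionary, while later methods [5], [6] train a neural dictionary together with the operator. The resulting training problem is nonconvex.

Liu, Ding, Chen and Yeung [1] analyzed alternating gradient steps on the operator $K$ and the weights $W$ of a one-layer dictionary. Their main theorem bounds the smallest squared gradient norm in $T$ iterations by $O(1/T)$, or by $O(1/\log T)$ for the learning rate $1/(t+1)$. Unless stated otherwise, "rate" refers to this quantity. They assume that both $K$ and $W$ stay bounded. This can fail on an open set of initializations, because saturating a neuron can lower the loss (Example 1).

Stronger results are known for bounded iterates. If the objective is also definable in an o-minimal structure, the Kurdyka–Łojasiewicz inequality gives finite length and the rate $o(1/T^2)$ [7]–[9]. For divergent gradient flows of neural networks, Kranz et al. [10] show that the loss tends to an asymptotic critical value, and Do, Jentzen and Kuckuck [11] prove convergence in direction. Closest to our question, Mu and Klabjan [12] prove the rate $O(T^{-1/2})$ for gradient descent on supervised two-layer networks with unbounded parameters, and $O(1/T)$ with bounded ones. Logarithmically growing weights with an $O(1/T)$ loss are familiar from separable logistic regression [13], which is convex.

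In this paper we determine the worst-case exponent of the algorithm of [1] when $W$ is unrestricted (Theorem 1). The exponent depends only on the activation, and the bound holds for every data set, width and initial $W$. The theorem also covers smooth activations that are not definable. In particular, under the original assumptions of [1], every $C^\infty$ activation gives the rate $O(T^{-2+\delta})$ for every $\delta>0$.

Our second contribution is to remove the bound on $K$ as well (Theorem 2). A damped Gauss–Newton method retains the rate $O(1/T)$ for all three activations named in [1]. For the logistic function and $\tanh$, alternating gradient steps with a vanishing ridge penalty achieve $O(T^{-2/3})$. Both exponents exceed the exponent $1/2$ of [12]. That work allows more activations and has explicit constants, whereas our constants depend on the data and are not explicit.

The proofs count near-critical values. This notion, and its study by piecewise polynomial approximation, are due to Yomdin [14]. Following a definable curve of almost critical points is an idea of Kurdyka [7], and gradients weighted by the size of the point appear in [15], [16]. We use a coordinatewise, uniform version of these ideas that remains effective when neurons saturate.

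Section II sets up the problem. Section III proves the centralized results, and Section IV treats distributed learning. Section V gives the lower bounds, and Section VI concludes.

## II. Koopman Operator Learning Problem

Let $x_1,\dots,x_{N+1}\in\mathbb R^d$ be consecutive states of a system $x_{i+1}=f(x_i)$. Let $W\in\mathbb R^{m\times d}$ have rows $w_j$, and let $\psi$ be a scalar activation. The lifted state is
$$\phi_i(W)=\big(o_i,\psi(z_{1i}),\dots,\psi(z_{mi})\big),\qquad z_{ji}=\langle w_j,x_{ji}\rangle .$$
In centralized learning $x_{ji}=x_i$. In distributed learning, $x_{ji}$ is $x_i$ with the coordinates unavailable to neuron $j$ set to zero. The vector $o_i$, which may be empty, contains fixed observables. These are used in [5] to exclude constant dictionaries.

For $\theta=(W,K)$ and $\lambda\in[0,1]$, define
$$F_\lambda(\theta)=\frac1{2N}\sum_{i=1}^N\|e_i\|^2+\frac\lambda2\|K\|^2,\qquad e_i=\phi_{i+1}(W)-K\phi_i(W).\tag{1}$$
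Norms are Euclidean or Frobenius unless indicated. The problem analyzed in [1] has $\lambda=0$ and empty $o_i$. We will also use the weighted gradient norm
$$G_\lambda(\theta)=\|\nabla_WF_\lambda\|+(1+\|K\|)\|\nabla_KF_\lambda\|\ \ge\ \|\nabla F_\lambda\|.$$

The letters $c,C$ denote positive constants that may change from line to line. They may always depend on the data, on $m$ and on $\psi$.

## III. Alternating Optimization Algorithm

**Algorithm 1 (alternating Koopman learning with tracking [1]).** Starting from any $\theta^0$, repeat
$$K^{t+1}=K^t-\eta_K^t\nabla_KF_\lambda(W^t,K^t),\qquad W^{t+1}=W^t-\eta_W^t\nabla_WF_\lambda(W^t,K^{t+1}).$$
Keep the iterate with the smallest gradient norm.

**Assumption 1.** The activation is $C^2$, and $\psi,\psi',\psi''$ are bounded.

**Assumption 2.** There is $U$ such that $\|K^t\|\le U$ for all $t$.

Nothing is assumed about $W^t$. We say that $\psi$ has *tail order* $a>0$ if it is $C^\infty$ and there are constants $c_k$ with
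$$|\psi^{(k)}(z)|\le c_k(1+|z|)^{-a-k}\qquad(k\ge1,\ z\in\mathbb R).\tag{2}$$
For instance, $\arctan$ has tail order $1$. We assign an exponent $s$ to the activation by Table I.

**Table I**

| Activation | $s$ | Resulting rate, constant learning rate |
|---|---|---|
| logistic, $\tanh$ | $1$ | $T^{-2}$ |
| $\arctan$ | $3/2$ | $T^{-4/3}$ |
| tail order $a$ | any $s>\frac{a+2}{a+1}$ | $T^{-\frac{2(a+1)}{a+2}+\delta}$ |
| Assumption 1 only | $2$ | $T^{-1}$ |

### A. Smoothness

By Assumption 1, there is $B\ge1$ such that, for all $i$ and $W$,
$$\|\phi_i\|\le B,\qquad \|D\phi_i[H]\|\le B\|H\|,\qquad \|D^2\phi_i[H,H']\|\le B\|H\|\|H'\|.\tag{3}$$
Put $L_K=B^2+\lambda$ and $L_W=2B^2(1+U)^2$. For a fixed $\gamma\in(0,2)$, we consider learning rates satisfying
$$0<\eta_K^t\le\gamma/L_K,\qquad 0<\eta_W^t\le\gamma/L_W.\tag{4}$$
We derive these constants afresh, since the formula for the $W$-gradient in [1, Lemma 1] omits the derivative of $\phi_{i+1}$.

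**Lemma 1.** Let Assumption 1 hold.

(a) On $\{\|K\|\le U\}$, the gradient $\nabla_WF_\lambda$ is $L_W$-Lipschitz in $W$ and $2B^2(1+U)$-Lipschitz in $K$. The gradient $\nabla_KF_\lambda$ is globally $L_K$-Lipschitz in $K$.

(b) If $\lambda>0$ and $\eta_K^t\le\gamma/L_K$, then Assumption 2 holds with $U=\max\{\|K^0\|,\,B^2/\lambda,\,2/(2-\gamma)\}$.

*Proof.* (a) The residual $e_i$ and its first two derivatives in $W$ have norm at most $B(1+U)$. Its derivative in $K$ and its mixed derivative have norm at most $B$, and it is affine in $K$. Differentiating (1) twice gives the three bounds.

(b) Write $\eta=\eta_K^t$. The update is
$$K^{t+1}=K^t\Big(I-\eta\lambda I-\frac\eta N\sum_i\phi_i\phi_i^\top\Big)+\frac\eta N\sum_i\phi_{i+1}\phi_i^\top .$$
The symmetric matrix in parentheses has spectrum in $[1-\gamma,1-\eta\lambda]$. Since $\eta B^2\le2$, the bound $\|K^t\|\le U$ implies
$$\|K^{t+1}\|\le\max\{1-\eta\lambda,\gamma-1\}\,U+\eta B^2\le U.\qquad\blacksquare$$

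### B. Near-critical values

Below, *definable* refers to the real field expanded by all restricted analytic functions and all powers $y\mapsto y^r$, where $y>0$ and $r\in\mathbb R$ is fixed. This structure is o-minimal and polynomially bounded [17]. It contains $\arctan$, because $\arctan z=\pm\pi/2-\arctan(1/z)$ for $\pm z>0$. Sets obtained from definable sets by first-order formulas are definable, and definable subsets of $\mathbb R$ are finite unions of points and intervals. We use three published results.

- **Choice** [18, Ch. 6]. A definable family of nonempty sets has a definable selection.
- **Cell decomposition** [18, Ch. 7]. Given finitely many definable sets and functions on $\mathbb R^{n+1}$, there is a finite partition into definable cells such that each set is a union of cells and each function is $C^1$ on each cell. Every nonempty fiber of a cell in the last variable is a point or an open interval.
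- **Preparation** [19, Thm. 2.1]. For definable $h:\mathbb R^n\times\mathbb R\to\mathbb R$, there is a finite definable cover of $\mathbb R^{n+1}$ such that, on each member,
$$h(p,v)=b(p)\,|v-\vartheta(p)|^{r}\,u(p,v),\qquad v\ne\vartheta(p),\qquad|u-1|<\tfrac12 .$$
Here $b,\vartheta,u$ are definable, and $r\in\mathbb R$ depends only on the member.

Fix finitely many linear forms $\ell_\alpha$. Call $y$ an *$\varepsilon$-flat point* of a function $P$ if
$$DP(y)=\sum_\alpha c_\alpha\ell_\alpha\quad\text{for some real }c_\alpha\text{ with }|c_\alpha\ell_\alpha(y)|\le\varepsilon .$$
Except in the proof of Theorem 2(a), the forms will be the coordinates. The condition then reads $|y_\alpha\partial_\alpha P(y)|\le\varepsilon$ for all $\alpha$.

**Lemma 2.** Let $\Omega\subseteq\mathbb R^n$ be open and definable, and let $P:\mathbb R^q\times\Omega\to\mathbb R$ be definable and $C^1$ in its second argument. There is $M$ such that, for all $p$ and all $\varepsilon>0$, the values of $P(p,\cdot)$ at its $\varepsilon$-flat points are covered by $M$ intervals of length $\varepsilon$.

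*Proof.* These sets of values form a definable family $E_{p,\varepsilon}$. For $v\in E_{p,\varepsilon}$, choose definably an $\varepsilon$-flat point $\zeta(p,\varepsilon,v)$ with value $v$. Put $\zeta_\alpha=\ell_\alpha\circ\zeta$, extended by zero elsewhere.

Apply preparation to every $\zeta_\alpha$, with $v$ as the last variable. Then apply cell decomposition, and refine it by the signs of $\partial_v\zeta_\alpha$. We obtain constants $M_0,\Lambda$, independent of $(p,\varepsilon)$, such that $E_{p,\varepsilon}$ is a union of at most $M_0$ points and open intervals $I$ with the following properties. The curve $\zeta$ is $C^1$ on $I$, and each $\zeta_\alpha$ either vanishes identically on $I$ or is monotone and satisfies
$$\zeta_\alpha(v)=b_\alpha|v-\vartheta_\alpha|^{r_\alpha}u_\alpha(v),$$
where $b_\alpha\ne0$, $\vartheta_\alpha\notin I$, $|r_\alpha|\le\Lambda$ and $\frac12<u_\alpha<\frac32$.

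Differentiating $P(p,\zeta(v))=v$ gives
$$1=\sum_\alpha c_\alpha(v)\zeta_\alpha'(v)\le\varepsilon\sum_{\zeta_\alpha\not\equiv0}\big|(\log|\zeta_\alpha|)'(v)\big| .$$
Let $I'$ be the middle third of any bounded subinterval of $I$. On $I'$, each $|v-\vartheta_\alpha|$ varies by a factor of at most $2$. Hence the monotone function $\log|\zeta_\alpha|$ has total variation at most $\Lambda\log2+\log3$ there. Integrating over $I'$ gives $|I'|\le C\varepsilon$. Thus $|I|\le3C\varepsilon$, which proves the lemma. $\blacksquare$

**Lemma 3.** Let Assumption 1 hold, let $s$ be given by Table I, and fix $U$. There is $A\ge1$ such that, for all $\lambda\in[0,1]$ and $\varepsilon\in(0,1]$, the set
$$V(\varepsilon)=\{F_\lambda(\theta):\ G_\lambda(\theta)\le\varepsilon,\ \|K\|\le U\}$$
is covered by at most $A\varepsilon^{-s}$ intervals of length $\varepsilon^2$. For the logistic function and $\tanh$, this holds without the restriction $\|K\|\le U$.

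*Proof.* The last row of Table I follows from the boundedness of $F_\lambda$ on $\{\|K\|\le U\}$.

**(1) Logistic function and $\tanh$.** Substitute $Y_{jk}=e^{W_{jk}}$. The value $\psi(z_{ji})$ is a rational function of
$$e^{z_{ji}}=\prod_kY_{jk}^{\,x_{ji}[k]}.$$
Hence $F_\lambda(W,K)=P(\lambda,Y,K)$ with $P$ definable. Moreover,
$$|Y_{jk}\partial_{Y_{jk}}P|=|\partial_{W_{jk}}F_\lambda|\le G_\lambda,\qquad |K_{jk}\partial_{K_{jk}}P|\le G_\lambda .$$
By Lemma 2, the values at points with $G_\lambda\le\varepsilon$ lie in $M$ intervals of length $\varepsilon$. Each is covered by at most $2/\varepsilon$ intervals of length $\varepsilon^2$.

**(2) Tail order $a$, including $\arctan$.** Put $\rho=\varepsilon^{-1/(a+1)}\ge1$, so that $\rho^{-a}=\varepsilon\rho$. By (2),
$$|\psi(z)-\psi(\pm\infty)|\le C\varepsilon\rho,\qquad|\psi'(z)|\le C\varepsilon\qquad(\pm z>\rho).\tag{5}$$
We divide $[-\rho,\rho]$ into $n_\varepsilon$ intervals and choose on each a model $\pi$ with
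$$|\psi-\pi|+|\psi'-\pi'|\le C\varepsilon.\tag{6}$$
For $\arctan$, take one interval and $\pi=\psi$. In general, fix an integer $k\ge1$, put $h=\varepsilon^{1/k}$, and use the breakpoints $\pm((1+h)^l-1)$, $l\ge0$. An interval whose endpoint nearest to zero is $z_0$ has length at most $h(1+|z_0|)$. By (2), the Taylor polynomial of degree $k$ at $z_0$ satisfies (6). Also $n_\varepsilon\le C\varepsilon^{-1/k}\log(e/\varepsilon)$.

A *pattern* assigns each pair $(j,i)$ to one of these intervals or to one of the two tails. There are $(n_\varepsilon+2)^{m(N+1)}$ patterns. Fix one, and let $I_j$ be the set of $i$ for which $(j,i)$ is not assigned to a tail.

Write $F_\lambda=Q_\lambda(u,K)$, where $u_{ji}=\psi(z_{ji})$ and $Q_\lambda$ is a polynomial. Introduce a new variable $\chi_{ji}$ for every tail pair, and set
$$P(W',K,\chi)=Q_\lambda(\tilde u,K),\qquad
\tilde u_{ji}=\begin{cases}\pi_{ji}(\langle w_j',x_{ji}\rangle),&i\in I_j,\\ \psi(\pm\infty)+\chi_{ji},&i\notin I_j.\end{cases}$$
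The pattern determines the models $\pi_{ji}$ and the signs. As $\varepsilon$, $\lambda$ and the pattern vary, $P$ stays in finitely many definable families, whose parameters are $\lambda$ and the polynomial coefficients. So one constant $M$ in Lemma 2 serves for all of them.

Now let $\theta$ have this pattern, with $\|K\|\le U$ and $G_\lambda(\theta)\le\varepsilon$. Take $\chi_{ji}=\psi(z_{ji})-\psi(\pm\infty)$. Let $w'_j$ be the orthogonal projection of $w_j$ onto $\operatorname{span}\{x_{ji}:i\in I_j\}$. Then $\langle w'_j,x_{ji}\rangle=z_{ji}\in[-\rho,\rho]$ for $i\in I_j$. The function $\max_{i\in I_j}|\langle\cdot,x_{ji}\rangle|$ is a norm on that span, and only finitely many sets $I_j$ occur. Therefore
$$\|W'\|\le C\rho,\qquad\|K\|\le U,\qquad\|\chi\|\le C\varepsilon\rho .$$

By (6), $\|\tilde u-u\|\le C\varepsilon$. The points $(u,K)$ and $(\tilde u,K)$ lie in a fixed ball, on which the first two derivatives of $Q_\lambda$ are bounded. We also have
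$$\nabla_{w_j'}P=\sum_{i\in I_j}\partial_{ji}Q_\lambda(\tilde u,K)\,\pi_{ji}'(z_{ji})\,x_{ji},\qquad
\nabla_{w_j}F_\lambda=\sum_i\partial_{ji}Q_\lambda(u,K)\,\psi'(z_{ji})\,x_{ji}.$$
By (5) and (6), these two vectors differ by at most $C\varepsilon$. It follows that
$$|P-F_\lambda(\theta)|\le C\varepsilon,\qquad \|\nabla_{W'}P\|+\|\nabla_KP\|\le C\varepsilon,\qquad\|\nabla_\chi P\|\le C .$$

Thus $(W',K,\chi)$ is $C\varepsilon\rho$-flat for $P$. By Lemma 2, the values $F_\lambda(\theta)$ arising from this pattern lie in $M$ intervals of length $C\varepsilon\rho$. They are therefore covered by $C\varepsilon^{-(a+2)/(a+1)}$ intervals of length $\varepsilon^2$.

For $\arctan$, we have $a=1$ and boundedly many patterns, which gives $s=3/2$. In general, for any $\delta>0$, a sufficiently large $k$ makes the number of patterns $O(\varepsilon^{-\delta})$. $\blacksquare$

The next lemma converts such a cover into a bound on the number of iterations.

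**Lemma 4.** Let $f_0\ge\dots\ge f_T\ge0$. For $t<T$, let $v_t\in[f_{t+1},f_t]$, $g_t\ge0$ and $\omega_t\in(0,1]$ satisfy
$$f_t-f_{t+1}\ge\omega_t\min\{g_t,1\}^2 .$$
Suppose that $s\ge1$ and that, for every $\varepsilon\in(0,1]$, the set $\{v_t:g_t\le\varepsilon\}$ is covered by at most $A\varepsilon^{-s}$ intervals of length $\varepsilon^2$. Then, with $A'=f_0+12A$,
$$\sum_{t:\,g_t>\varepsilon}\omega_t\le A'\varepsilon^{-s}\qquad(0<\varepsilon\le1).$$
In particular, $\min_tg_t\le(2A'/\sum_t\omega_t)^{1/s}$ whenever $\sum_t\omega_t\ge2A'$.

*Proof.* The indices with $g_t>1$ have total weight at most $f_0$.

Fix $\delta=2^{-l}$, $l\ge0$, and one interval $I$ of the cover at level $\delta$. Consider the indices with $\delta/2<g_t\le\delta$ and $v_t\in I$. For all of them except possibly the first and last, monotonicity gives $[f_{t+1},f_t]\subseteq I$. These segments have disjoint interiors and lengths at least $\omega_t\delta^2/4$, so their total weight is at most $4$. Including the first and last index, the weight is at most $6$.

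Summing over $I$ and over the dyadic $\delta>\varepsilon$ gives at most $6A\sum_\delta\delta^{-s}\le12A\varepsilon^{-s}$. For the last claim, choose $\varepsilon$ with $A'\varepsilon^{-s}=\frac12\sum_t\omega_t$. $\blacksquare$

### C. Convergence rates

Let $\eta_t=\min\{\eta_K^t,\eta_W^t\}$ and $S_T=\sum_{t<T}\eta_t$.

**Theorem 1.** Let Assumptions 1 and 2 hold, let the learning rates satisfy (4), and let $s$ be given by Table I. Then Algorithm 1 satisfies, for all $\varepsilon\in(0,1]$ and $T\ge1$,
$$\sum_{t:\,\|\nabla F_\lambda(\theta^t)\|>\varepsilon}\eta_t\le C\varepsilon^{-s},\qquad\quad\min_{t<T}\|\nabla F_\lambda(\theta^t)\|^2\le C\,S_T^{-2/s}.\tag{7}$$
The constant depends only on the data, $m,\psi,s,U$ and $\gamma$. In particular, it is independent of $W^0$.

The rate is $O(T^{-2/s})$ for constant learning rates and $O((\log T)^{-2/s})$ for $\eta_K^t=\eta_W^t=1/(t+1)$. If $\lambda>0$, Assumption 2 holds automatically.

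*Proof.* Write $f_t=F_\lambda(\theta^t)$, $p_t=\|\nabla_KF_\lambda(\theta^t)\|$ and $q_t=\|\nabla_WF_\lambda(W^t,K^{t+1})\|$. Applying the descent lemma to each block, as in [1], gives
$$f_t-f_{t+1}\ge(1-\gamma/2)\big(\eta_K^tp_t^2+\eta_W^tq_t^2\big).$$
By Lemma 1(a) and $\eta_K^t\le2/B^2$, we have $\|\nabla_WF_\lambda(\theta^t)\|\le q_t+4(1+U)p_t$. Hence
$$G_\lambda(\theta^t)^2\le\big(q_t+5(1+U)p_t\big)^2\le26\big(q_t^2+(1+U)^2p_t^2\big).$$
Consequently,
$$f_t-f_{t+1}\ge\omega_tG_\lambda(\theta^t)^2,\qquad\omega_t=\frac{2-\gamma}{52}\min\Big\{\eta_W^t,\frac{\eta_K^t}{(1+U)^2}\Big\}.\tag{8}$$
Here $c\eta_t\le\omega_t\le1$, and $f_0\le\frac12B^2(1+U)^2+\frac12U^2$.

By Lemma 3, we may apply Lemma 4 with $v_t=f_t$ and $g_t=G_\lambda(\theta^t)$. This proves the first bound in (7), and the second once $S_T$ exceeds a constant. For smaller $S_T$, we enlarge $C$, using that the gradient is bounded on $\{\|K\|\le U\}$.

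**(1) Constant learning rate.** Here $S_T$ is proportional to $T$.

**(2) Diminishing learning rate.** The rates $1/(t+1)$ satisfy (4) from some index $t_0$ on. Apply (7) from $t_0$, noting that $\sum_{t_0\le t<T}1/(t+1)=\log T+O(1)$.

The claim for $\lambda>0$ is Lemma 1(b), applied from the first index after which $\eta_K^t\le\gamma/L_K$. $\blacksquare$

**Corollary 1.** Let the hypotheses of Theorem 1 hold, with constant learning rates.

(a) If $\psi$ is $C^\infty$ and $W^t$ is bounded, the rate is $O(T^{-2+\delta})$ for every $\delta>0$.

(b) For the logistic function and $\tanh$, with no bound on $W^t$, the last iterate satisfies
$$F_\lambda(\theta^T)-\lim_tF_\lambda(\theta^t)=O(1/T),\qquad\|\nabla F_\lambda(\theta^T)\|^2=O(1/T).$$

*Proof.* (a) Multiply $\psi$ by a smooth compactly supported cutoff that equals $1$ near all the $z_{ji}$ of the run. The result has every tail order and gives the same values and gradients at the iterates. Use Lemma 3 for this activation in the proof of Theorem 1.

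(b) Let $f_\infty=\lim f_t$ and $\delta=1/(2A)$. Consider the set of values $v>f_\infty$ attained at some $\theta$ with $G_\lambda(\theta)\le\delta(v-f_\infty)$. The substitution $Y_{jk}=e^{W_{jk}}$ shows that it is definable. It contains no interval $(f_\infty,f_\infty+r)$ with $r\le1$, since Lemma 3 would cover that interval with total length at most $A\delta r=r/2$. It is therefore disjoint from some such interval.

Hence $E_t=f_t-f_\infty$ satisfies $G_\lambda(\theta^t)\ge\delta E_t$ for large $t$. By (8), $E_t-E_{t+1}\ge cE_t^2$, so $1/E_{t+1}\ge1/E_t+c$ as long as $E_{t+1}>0$. Thus $E_T=O(1/T)$. Finally, (8) gives $G_\lambda(\theta^T)^2\le CE_T$. $\blacksquare$

### D. Removing the bound on the operator

We now seek stationary points of the unregularized objective $F_0$ without Assumption 2. Let $\psi$ be the logistic function, $\tanh$ or $\arctan$. Write $F_\lambda=\frac12\|r\|^2$, where
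$$r(\theta)=\big(N^{-1/2}e_1,\dots,N^{-1/2}e_N,\sqrt\lambda K\big).$$

Let $\ell_\alpha(W)$ list the linear forms $z_{ji}$ and the entries of $W$. Put $\nu\equiv1$ for the logistic function and $\tanh$, and $\nu(z)=(1+z^2)^{-1/2}$ for $\arctan$. Define the local norm
$$\|H\|_W^2=\sum_\alpha\nu(\ell_\alpha(W))^2\,\ell_\alpha(H)^2 .$$
Take $B\ge8$ in (3), and set $R=\max\{1,\sqrt{2F_1(\theta^0)}\}$ and $\mu=4BR^2$.

**Algorithm 2 (damped Gauss–Newton Koopman learning).** Given the horizon $T$, set $\lambda=1/T$. At $\theta=(W,K)$, put $\kappa=1+\|K\|$ and $J=Dr(\theta)$. Move to $\theta+\Delta$, where $\Delta=(H,Z)$ minimizes
$$\|r+J\Delta\|^2+\mu\big(\kappa\|H\|_W^2+\|Z\|^2/\kappa\big).$$

This is a Levenberg–Marquardt iteration, and each step solves one linear system. The usual complexity analysis [20] assumes a Lipschitz Jacobian, which is not available globally here.

**Theorem 2.** For every data set and every $\theta^0$, the following hold as $T\to\infty$.

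(a) For the logistic function, $\tanh$ and $\arctan$, Algorithm 2 satisfies
$$\min_{t\le T}\|\nabla F_0(\theta^t)\|^2\le C\,\frac{\kappa_T^2}{T^2}=O\Big(\frac1T\Big),\qquad\kappa_T=1+\max_{t\le T}\|K^t\|.$$

(b) For the logistic function and $\tanh$, run Algorithm 1 with $\lambda=T^{-2/3}$, $U=R/\sqrt\lambda$, $\eta_K^t=1/L_K$ and $\eta_W^t=1/L_W$. Then
$$\min_{t<T}\|\nabla F_0(\theta^t)\|^2=O(T^{-2/3}).$$

The constants depend on $\theta^0$ only through $R$.

*Proof of (a).* Let $\|\cdot\|_W^*$ be the dual norm, and put $\widehat G=\|\nabla_WF_\lambda\|_W^*+\kappa\|\nabla_KF_\lambda\|$. Since $\nu\le1$, we have $G_\lambda\le C\widehat G$.

**(1) Covering.** We claim that, uniformly in $\lambda$, the set $\{F_\lambda(\theta):\widehat G(\theta)\le\varepsilon\}$ is covered by $C/\varepsilon$ intervals of length $\varepsilon^2$. For the logistic function and $\tanh$, this follows from part (1) of the proof of Lemma 3.

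For $\arctan$, the objective is itself definable. If $\widehat G\le\varepsilon$, Riesz representation in the local inner product gives $D_WF_\lambda=\sum_\alpha c_\alpha\ell_\alpha$ with $|c_\alpha|\le\varepsilon\,\nu(\ell_\alpha(W))$. Since $|z|\nu(z)\le1$, the point is $\varepsilon$-flat for the forms $\ell_\alpha$ together with the entries of $K$. Lemma 2 proves the claim.

**(2) Descent.** Suppose $\|r\|\le R$, which holds initially. Let $\sigma^2=\kappa\|H\|_W^2+\|Z\|^2/\kappa$. The optimality condition for $\Delta$ is
$$\langle r+J\Delta,J(H',Z')\rangle=-\mu\big(\kappa\langle H,H'\rangle_W+\langle Z,Z'\rangle/\kappa\big)\quad\text{for all }H',Z'.\tag{9}$$
Taking $(H',Z')=\Delta$ yields $\|r\|^2-\|r+J\Delta\|^2\ge2\mu\sigma^2$. Hence $\sigma^2\le1/(8B)$ and $\|H\|_W\le1/2$.

Since $1/\nu$ is $1$-Lipschitz, the local norms along the segment $[W,W+H]$ are within a factor $2$ of $\|\cdot\|_W$. Also $|\psi'|\le\nu$ and $|\psi''|\le2\nu^2$. Therefore (3) holds along this segment with the directions measured in $\|\cdot\|_W$.

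Use the superscript $+$ for quantities at $\theta+\Delta$, and put $\xi=r^+-r-J\Delta$. Let $\Xi_i=\phi_i^+-\phi_i-D\phi_i[H]$. The last block of $\xi$ is zero, and its $i$th block is
$$N^{-1/2}\big(\Xi_{i+1}-K\Xi_i-Z(\phi_i^+-\phi_i)\big).$$
Thus $\|\xi\|\le\frac12B\kappa\|H\|_W^2+B\|Z\|\|H\|_W\le B\sigma^2$, and
$$\|r^+\|^2\le\|r\|^2-2\mu\sigma^2+2RB\sigma^2+B^2\sigma^4\le\|r\|^2-\mu\sigma^2.\tag{10}$$
By induction, $\|r\|\le R$ throughout the run. In particular, $\kappa_T\le1+R\sqrt T$.

**(3) The next gradient.** Decompose
$$\nabla F_\lambda(\theta^+)=(J^+-J)^\top r^++J^\top(r+J\Delta)+J^\top\xi .$$
For $\|H'\|_W\le1$ and $\|Z'\|\le1$, the local form of (3) gives
$$\|(J^+-J)(H',0)\|\le B\kappa\|H\|_W+B\|Z\|\le2B\sqrt\kappa\,\sigma,\qquad\|J(H',0)\|\le B\kappa,$$
$$\|(J^+-J)(0,Z')\|\le B\|H\|_W\le B\sigma/\sqrt\kappa,\qquad\|J(0,Z')\|\le2B .$$
By (9), the middle term contributes at most $\mu\sqrt\kappa\,\sigma$ in the direction $(H',0)$ and $\mu\sigma/\sqrt\kappa$ in the direction $(0,Z')$. Since $\kappa^+\le2\kappa$ and the local norms are comparable,
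$$\widehat G(\theta^+)\le C\big(\sqrt\kappa\,\sigma+\kappa\sigma^2\big).$$
Distinguishing $\kappa\sigma^2\le1$ from $\kappa\sigma^2>1$, we get $\min\{\widehat G(\theta^+),1\}^2\le C\kappa\sigma^2$.

By (10) and step (1), Lemma 4 applies with $f_t=F_\lambda(\theta^t)$, $v_t=f_{t+1}$, $g_t=\widehat G(\theta^{t+1})$, $\omega_t=c/\kappa_T$ and $s=1$. Since $T/\kappa_T\to\infty$, some iterate has $\widehat G\le C\kappa_T/T$. At that iterate,
$$\|\nabla F_0\|\le C\widehat G+\lambda\|K\|\le C\kappa_T/T .$$

*Proof of (b).* Suppose $F_\lambda(\theta^t)\le R^2/2$, which holds initially. The $K$-step does not increase $F_\lambda$, because $L_K$ is a global constant. Hence $\|K^{t+1}\|\le R/\sqrt\lambda=U$, and the $W$-step does not increase $F_\lambda$ either.

By induction, (8) holds for all $t$, with $\gamma=1$ and $\omega_t\ge c\lambda$. For these activations, the constant in Lemma 3 is independent of $\lambda$ and $U$. Lemma 4 therefore gives an iterate with $G_\lambda\le C/(\lambda T)$. At that iterate,
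$$\|\nabla F_0\|\le\frac C{\lambda T}+R\sqrt\lambda=O(T^{-1/3}).\qquad\blacksquare$$

## IV. Distributed Koopman Learning

In the distributed scheme of [1], each node holds some state coordinates, their neurons, and the corresponding blocks of $K$. All blocks are updated simultaneously:
$$\theta^{t+1}=\theta^t-\eta_t\widetilde\nabla^t.\tag{11}$$
In the synchronous mode, $\widetilde\nabla^t=\nabla F_\lambda(\theta^t)$. In the asynchronous mode, it is assembled from stored messages. Only asymptotic convergence is stated in [1] for these modes.

Put $\delta_t=\|\theta^{t+1}-\theta^t\|$, with $\delta_t=0$ for $t<0$.

**Assumption 3.** There are an integer $\tau\ge0$ and a Lipschitz constant $L\ge1$ of $\nabla F_\lambda$ on $\{\|K\|\le U\}$ such that
$$\|\widetilde\nabla^t-\nabla F_\lambda(\theta^t)\|\le L\sum_{k=1}^{\tau}\delta_{t-k}.$$

Each gradient entry is a sum of products of factors that are bounded and Lipschitz on $\{\|K\|\le U\}$. So Assumption 3 holds, for a sufficiently large $L$, whenever every factor is evaluated at an iterate at most $\tau$ steps old.

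**Theorem 3.** Under Assumptions 1–3, with $0<\eta_t\le1/(2L(\tau+1))$, iteration (11) satisfies both bounds in (7). The constant may also depend on $L$ and $\tau$.

*Proof.* We use a standard correction for bounded delays (cf. [21]). Let $f_t=F_\lambda(\theta^t)$, $n_t=\|\nabla F_\lambda(\theta^t)\|$ and $b_t=\sum_{k=1}^\tau\delta_{t-k}^2$. The descent lemma, polarization and Assumption 3 give
$$\begin{aligned}f_{t+1}&\le f_t-\frac{\eta_t}2n_t^2-\Big(\frac1{2\eta_t}-\frac L2\Big)\delta_t^2+\frac{\eta_t}2L^2\tau b_t\\&\le f_t-\frac{\eta_t}2n_t^2-\frac{L\tau}2\delta_t^2+\frac L4b_t .\end{aligned}$$
Define $\tilde f_t=f_t+\frac L2\sum_{k=1}^\tau(\tau+1-k)\delta_{t-k}^2$. The sum changes by $\tau\delta_t^2-b_t$ in one step. Therefore
$$\tilde f_t-\tilde f_{t+1}\ge\frac{\eta_t}2n_t^2+\frac L4b_t\ge\frac{\eta_t}2(n_t^2+b_t).$$

Put $g_t=(1+U)\sqrt{2(n_t^2+b_t)}\ge G_\lambda(\theta^t)$. If $g_t\le\varepsilon$, then $f_t\in V(\varepsilon)$ and $0\le\tilde f_t-f_t\le L\tau\varepsilon^2$. By Lemma 3, these values $\tilde f_t$ are covered by $C\varepsilon^{-s}$ intervals of length $\varepsilon^2$. Apply Lemma 4 to $\tilde f_t$, with $v_t=\tilde f_t$ and $\omega_t=\eta_t/(4(1+U)^2)$, and conclude as in Theorem 1. $\blacksquare$

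**Remark 1.** The nodes do not need a tracker. They can agree in advance on a stopping index $t<T$, drawn with probability $\eta_t/S_T$. For $p\in(0,1)$, the first bound in (7) shows that the squared gradient norm there is at most $C(pS_T)^{-2/s}$ with probability at least $1-p$.

## V. Examples

We give two analytical examples, both with $m=d=1$, $\lambda=0$ and no fixed observables. We write $\theta=(w,k)$, $F=F_0$ and $u_i=\psi(wx_i)$, and use a common learning rate $\eta_t$ in Algorithm 1. In each example the states are distinct, so they form a trajectory of an interpolating polynomial map.

**Example 1 (the exponents are sharp).** Let $\psi$ be the logistic function or $\tanh$, with $s_*=1$, or let
$$\psi(z)=\int_0^z(1+y^2)^{-(1+a)/2}\,dy,\qquad s_*=\frac{a+2}{a+1}.$$
The latter activation has tail order $a$ and equals $\arctan$ when $a=1$. Put $h=\psi(+\infty)$. Take the data $(1,b,2b,-b)$ with $b\ge2$. For a power tail, also require $6b^{-a}\le1/32$.

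We have $\partial_kF=\alpha(w)(k-\hat k(w))$, where
$$\alpha=\tfrac13(u_1^2+u_2^2+u_3^2)\le h^2,\qquad\hat k=\frac{u_1u_2+u_2u_3+u_3u_4}{3\alpha}.$$
As $w\to\infty$, the value $\hat k$ tends to $2/3$ for the logistic function and to $1/3$ otherwise. Uniformly for $k\in[\frac14,\frac34]$,
$$-\partial_{u_1}F=\tfrac13k(u_2-ku_1)\ \longrightarrow\ \tfrac13k(1-k)h\in\big[\tfrac h{16},\tfrac h{12}\big].$$
For $i\ge2$, we have $|\partial_{u_i}F|\le2h$. The ratio $|x_i|\psi'(wx_i)/\psi'(w)$ tends to $0$ for exponential tails and to $|x_i|^{-a}\le b^{-a}$ for power tails. Hence there is $w_0\ge1$ such that, on $\mathcal D=[w_0,\infty)\times[\frac14,\frac34]$,
$$\hat k(w)\in\big[\tfrac14,\tfrac34\big],\qquad\tfrac h{64}\psi'(w)\le-\partial_wF\le h\psi'(w).\tag{12}$$

Start anywhere in $\mathcal D$ and let $\eta_t\le h^{-2}$. This includes every common learning rate allowed by (4). Then $k^{t+1}$ is a convex combination of $k^t$ and $\hat k(w^t)$, and $w^t$ increases. So the run stays in $\mathcal D$, and Assumption 2 holds. If $S_t\to\infty$, then (12) forces $w^t\to\infty$.

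Let $\Phi(w)=\int_0^wdz/\psi'(z)$. The increments of $w^t$ and the derivative of $\log\psi'$ are bounded. Thus (12) gives
$$\Phi(w^{t+1})-\Phi(w^t)\le h\eta_t\frac{\psi'(w^t)}{\psi'(w^{t+1})}\le C\eta_t .$$
For each of our activations, $\Phi(w)\ge c\,\psi'(w)^{-s_*}$ when $w\ge1$. Therefore
$$\|\nabla F(\theta^t)\|^2\ge c\,(1+S_t)^{-2/s_*}\qquad\text{for every }t.$$

This matches Theorem 1 up to constants for the logistic function, $\tanh$ and $\arctan$. It matches the exponent for tail order $a$. Letting $a\to0$ shows that the exponent in the last row of Table I is also optimal. The example further shows that the rate $o(1/T^2)$ for bounded iterates does not extend to unbounded ones.

**Example 2 (Theorem 1 needs the bound on $K$ when $\lambda=0$).** Take the logistic function and the data $(-1-\beta,-1,1)$, where $0<\beta<1/2$. With $y=ku_2$ and $\varrho=u_1/u_2$,
$$F=\tfrac14\big[(y\varrho-u_2)^2+(u_3-y)^2\big].$$
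As $w\to\infty$, we have $\varrho\sim e^{-\beta w}$ and $\varrho'\sim-\beta e^{-\beta w}$, while $u_2,u_2',u_3'=O(e^{-w})$. Let $\mathcal D=\{w\ge w_0,\ \frac12\le y\le\frac32\}$ with $w_0$ large. Differentiating in $w$ at fixed $y$ gives
$$\partial_wF+k(1-u_2)\,\partial_kF=-\tfrac\beta2y^2e^{-2\beta w}(1+o(1)).$$
Since $k$ is comparable to $e^w$ on $\mathcal D$, it follows that $\|\nabla F\|\ge ck^{-1-2\beta}$ there.

The inequalities $|\psi'|,|\psi''|\le\psi$ show that $\partial_w^2F$ and $\partial_k^2F$ are bounded on $\mathcal D$ by some $L_0$. On the boundary of $\mathcal D$, we have $F\ge c_0>0$. Indeed, $|u_3-y|\ge1/4$ when $y\in\{\frac12,\frac32\}$, and $y\varrho-u_2\ge\varrho/2-u_2>0$ when $w=w_0$. Moreover, $F\to0$ along $y=1$.

Start in the nonempty open subset of $\mathcal D$ where $F<c_0$, and let $\eta_t\le1/L_0$. Along each partial step, $F$ does not increase as long as the segment stays in $\mathcal D$. So the segment cannot reach the boundary. The descent lemma then gives $\sum_t\eta_t|\partial_kF(\theta^t)|^2\le2c_0$. By Cauchy–Schwarz, $k^t\le k^0+\sqrt{2c_0S_t}$. Hence
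$$\|\nabla F(\theta^t)\|^2\ge c\,(1+S_t)^{-1-2\beta}\qquad\text{for every }t.$$
Since $\beta$ can be arbitrarily small, unregularized Algorithm 1 without Assumption 2 admits no exponent above $1$ that is valid for all data.

## VI. Conclusion

We have shown that alternating Koopman learning needs no bound on the dictionary weights, and that its worst-case exponent is set by the tail of the activation. For the logistic function and $\tanh$, the rates of [1] improve to the sharp $O(1/T^2)$ and $O(1/\log^2T)$, in both centralized and distributed learning. For the three standard activations, a damped Gauss–Newton method attains $O(1/T)$ with neither block assumed bounded. We leave open whether plain alternating gradient steps can match that unconditional rate, and how the constants depend on the width and the data.
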